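\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\xb}{\overline{x}}

\title{Capping SIS epidemics by state dependent distancing:\\
Sharp conditions on the sampling period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discrete-time susceptible-infected-susceptible (SIS) model on a strongly connected network in which each subpopulation reduces its contacts according to its own infection level. Wang, Gracy, Ishii and Johansson showed that one such policy keeps all levels below half and yields a stable endemic equilibrium. They assume identical rates, stochastic weights with dominant self-loops, and a sufficiently small sampling period. We remove the assumptions on rates and weights and replace the last one by a necessary and sufficient condition. Networks are grouped into classes by three bounds, on the healing rates, the local reproduction numbers and the internal infection. For a common policy satisfying a concavity condition, we show that all networks of a class respect the cap and converge globally if and only if one network of two agents does so. This is decided by two inequalities and the absence of two-cycles of a scalar map. For linear policies of any gain, including the uncontrolled model, we obtain the admissible sampling periods of each class explicitly. We also give a sufficient condition for agents with different Lipschitz policies and different caps.
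\end{abstract}

\section{Introduction}
When a disease cannot be eradicated, a public authority can still try to keep it at a level that hospitals are able to handle. Case counts are reported, and restrictions revised, at fixed intervals. A model of such a policy is therefore naturally set in discrete time, and one would like to know how long the interval may be. This paper treats that question for the susceptible-infected-susceptible (SIS) model.

In the networked SIS model, agent $i$ is a subpopulation with infection rate $\beta_i$ and healing rate $\gamma_i$, and it is exposed to agent $j$ with weight $a_{ij}$. In continuous time there are two possibilities: all trajectories approach the disease-free equilibrium (DFE), or all nonzero trajectories approach a unique endemic equilibrium \citep{LY,Fall}. In discrete time the outcome also depends on the sampling period $\Delta T$, and persistent oscillations can occur \citep{Allen,AH}. \citet{Pare} work under the conditions $\Delta T\gamma_i\le1$ and $\Delta T\beta_i\sum_ja_{ij}\le1$, which keep the states in $[0,1]$. Convergence to the endemic equilibrium was proved under the stronger condition
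\begin{equation}\label{eq:old}
\Delta T\big(\gamma_i+\beta_i\textstyle\sum_ja_{ij}\big)\le1\quad\text{for all }i,
\end{equation}
by \citet{PVM} for initial states below the equilibrium and by \citet{Liu} for all nonzero initial states. The latter authors leave the relaxation of \eqref{eq:old} to future work.

Feedback on the healing rates has been analyzed in continuous time by \citet{Ye} and, for two viruses, by \citet{GYA}. Our starting point is the feedback on contacts of \citet{W21}, in which an agent with infected fraction $x_i$ scales its contacts by $1-2x_i$. They show that the levels stay below $1/2$ and that, above the epidemic threshold, a unique endemic equilibrium attracts $[0,1/2)^n\setminus\{\zero\}$. These two results assume identical rates, $\sum_ja_{ij}=1$, $a_{ii}>1/2$, and an unspecified small $\Delta T$. \citet{W22} allow different rates and factors $1-c_ix_i$ in continuous time, and obtain convergence to the endemic equilibrium when all $c_i\ge2$.

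For small $\Delta T$ the update map of these models preserves order, and the theory of monotone sublinear maps is available \citep{Zhao}. We show that convergence continues past this regime and determine where the guarantee ends. To our knowledge, no necessary and sufficient condition of this kind was known for the networked model, with or without feedback.

\emph{Contributions:} All networks below are strongly connected. We group them into classes by an upper bound on the healing rates, an upper bound on the local reproduction numbers, and a lower bound on internal infection. Every network belongs to such a class. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item For a common policy satisfying a concavity condition, the cap and global convergence hold on a whole class if and only if they hold on one network of two agents. An equivalent test involves only a scalar map; see Theorem~\ref{th1}.
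\item For a common policy $\max\{0,1-cx\}$ with any $c\ge0$, we find the admissible sampling periods of every class explicitly; see Theorem~\ref{th2}. In the setting of \citet{W21} with $1<\beta/\gamma\le4$, the exact condition is $\Delta T\gamma<1$ and $\Delta T\beta\le2$. For a common healing rate and arbitrary weights, $\Delta T\gamma<1$ and $\Delta T\beta_i\sum_ja_{ij}\le1$ suffice, which is new even without control.
\item For different Lipschitz policies and different caps, we give an explicit sufficient condition that each agent can check locally; see Theorem~\ref{th3}.
\end{enumerate}

The proofs use several earlier ideas. Comparing states with the equilibrium through their ratios is classical for SIS models, and appears in the uniqueness argument of \citet{W21}. The two-cycle test for interval maps is due to \citet{Coppel}. Dominating a system by a scalar map follows the approach of \citet{EJ} and \citet{LR}, and the final estimate for Theorem~\ref{th3} is a form of the linear fractional enveloping of \citet{Cull}. The new steps are a dominating map that is attained by a member of the class, and the exclusion of its two-cycles up to the exact threshold.

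\emph{Outline:} Section~\ref{s2} sets up the model. Section~\ref{s3} states the results, Section~\ref{s4} works through examples, and Section~\ref{s5} concludes. The three theorems are proved in the Appendix.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$. Inequalities between vectors hold in every entry. The vectors of ones and zeros are $\one$ and $\zero$, and $\rho(\cdot)$ is the spectral radius. A \emph{two-cycle} of a map $g$ is a pair $p\ne q$ with $g(p)=q$ and $g(q)=p$.

\section{Problem Formulation}\label{s2}
\subsection{Basic SIS model}
There are $n\ge2$ agents, with rates $\beta_i,\gamma_i>0$ and a nonnegative weight matrix $A=[a_{ij}]$. We call these data a \emph{network}. The infected fraction of agent $i$ obeys
\begin{equation}\label{eq:open}
x_i(k+1)=x_i(k)+\Delta T\Big[\beta_i(1-x_i(k))\sum_{j=1}^na_{ij}x_j(k)-\gamma_ix_i(k)\Big].
\end{equation}
The linearization at the DFE $\zero$ is $M=I+\Delta T\,[\diag(\beta_i)A-\diag(\gamma_i)]$. A nonzero equilibrium is called \emph{endemic}.

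\subsection{Problem statement}
A distancing policy should keep each $x_i(k)$ below a prescribed cap, and it should let the epidemic settle at an equilibrium. We seek all sampling periods for which both goals are met when the network is known only through a few bounds.

\subsection{SIS model with local distancing policies}
Agent $i$ multiplies its contacts by $b_i(x_i(k))$. Put $\phi_i(x)=b_i(x)(1-x)$ and $d_i=\Delta T\gamma_i$. The closed loop is $\bx(k+1)=G(\bx(k))$, where
\begin{equation}\label{eq:G}
G_i(\bx)=(1-d_i)x_i+\Delta T\beta_i\,\phi_i(x_i)\,[A\bx]_i .
\end{equation}
The \emph{linear policy with gain} $c\ge0$ is $b(x)=\max\{0,1-cx\}$. For $c=0$ we recover \eqref{eq:open}. For $c=2$ we recover the system of \citet{W21} on $[0,1/2]^n$.

\section{Main Results}\label{s3}
We use the following assumptions.

\begin{assumption}\label{a1}
The matrix $A$ is irreducible, that is, its graph is strongly connected.
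\end{assumption}

\begin{assumption}\label{a2}
Each $b_i:[0,1]\to[0,1]$ is continuous and nonincreasing, with $b_i(0)=1$.
\end{assumption}

The \emph{cap} $\theta_i\in(0,1]$ is the smallest zero of $\phi_i$. Thus $\phi_i$ decreases strictly from $1$ to $0$ on $[0,\theta_i]$ and vanishes on $[\theta_i,1]$. The linear policy has cap $1/\max\{1,c\}$. Let $\mathcal X=\prod_i[0,\theta_i]$.

\begin{assumption}\label{a3}
All agents use the same policy $b$, with function $\phi$ and cap $\theta$, and $t\mapsto\log\phi(e^t)$ is concave for $t<\log\theta$.
\end{assumption}

Assumption~\ref{a3} holds for $b(x)=\max\{0,1-cx\}^p$, $b(x)=e^{-cx}$ and $b(x)=1/(1+cx^p)$, for all $c\ge0$ and $p>0$. It is not needed in Theorem~\ref{th3}.

\begin{definition}\label{def1}
System \eqref{eq:G} is \emph{safe} if $G(\mathcal X)\subseteq\mathcal X$. It is \emph{convergent on} $\mathcal D\in\{\mathcal X,[0,1]^n\}$ if $G(\mathcal D)\subseteq\mathcal D$ and the following hold.
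\begin{enumerate}[label=(\alph*)]
\item If $\rho(M)\le1$, the DFE is asymptotically stable and attracts $\mathcal D$.
\item If $\rho(M)>1$, there is a unique endemic equilibrium $\bx^*$ in $\mathcal D$. It satisfies $0<x_i^*<\theta_i$ for all $i$, is asymptotically stable, and attracts $\mathcal D\setminus\{\zero\}$.
\end{enumerate}
\end{definition}

In a safe system, levels that all start strictly below their caps remain so. Indeed, if $\bx\in\prod_j[0,\theta_j)$, then raising every $x_j$ with $j\neq i$ to $\theta_j$ strictly increases $G_i$, and the result is at most $\theta_i$. Hence, for $c=2$, safety and convergence contain the conclusions of Theorems 1--3 of \citet{W21}. Convergence on $[0,1]^n$ also covers initial states above the cap.

\begin{definition}\label{def2}
Let $\gamma>0$, $R>1$ and $0\le\alpha<1$. The class $\mathcal N(\gamma,R,\alpha)$ consists of the networks of any size that satisfy Assumption~\ref{a1} and
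\[
\gamma_i\le\gamma,\qquad \frac{\beta_i}{\gamma_i}\sum_ja_{ij}\le R,\qquad \frac{\beta_i}{\gamma_i}\,a_{ii}\ge\alpha R\qquad\text{for all }i .
\]
Its \emph{reference network} has $n=2$, $\gamma_i=\gamma$, $\beta_i=R\gamma$ and $A=\left[\begin{smallmatrix}\alpha&1-\alpha\\1-\alpha&\alpha\end{smallmatrix}\right]$.
\end{definition}

Every strongly connected network lies in such a class, since we may take $\alpha=0$ and $R$ large. Fix a class and a common policy. Let $d=\Delta T\gamma$, and let $\xb\in(0,\theta)$ be the solution of $R\phi(\xb)=1$. Define
\begin{align}
f(x,y)&=(1-d)x+dR\phi(x)\big(\alpha x+(1-\alpha)y\big),\label{eq:f}\\
\sigma&=\sup_{0\le x<\theta}\frac{R\phi(x)\big(\alpha x+(1-\alpha)\theta\big)-x}{\theta-x},\label{eq:sigma}\\
g(x)&=\frac{x\big(1-d+d\alpha R\phi(x)\big)}{1-d(1-\alpha)R\phi(x)} .\label{eq:g}
\end{align}
The reference network evolves by $(x_1,x_2)\mapsto(f(x_1,x_2),f(x_2,x_1))$. Taking $x=0$ in \eqref{eq:sigma} gives $\sigma\ge(1-\alpha)R$. Rearranging \eqref{eq:f} gives
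\begin{equation}\label{eq:safe}
d\sigma\le1\iff f(x,\theta)\le\theta\ \text{ for all }x\in[0,\theta].
\end{equation}

\begin{lemma}\label{l1}
Let Assumptions~\ref{a2} and \ref{a3} hold, with $d<1$ and $d\sigma\le1$. For every network in $\mathcal N(\gamma,R,\alpha)$ and every $U\in[\theta,1]$, the set $[0,U]^n$ is positively invariant. Moreover, $g$ maps $(0,\theta]$ continuously into itself, and on this interval
\begin{equation}\label{eq:fg}
f(x,y)-y=D(x)\big(g(x)-y\big),\qquad g(x)-x=\frac{dx\,(R\phi(x)-1)}{D(x)},
\end{equation}
where $D(x)=1-d(1-\alpha)R\phi(x)>0$.
\end{lemma}

\begin{proof}
Let $\bx\in[0,U]^n$. Since $d_i<1$, we have $G(\bx)\ge\zero$. By Definition~\ref{def2}, $\beta_i[A\bx]_i/\gamma_i\le RU-\alpha R(U-x_i)$, and so
\[
G_i(\bx)\le(1-d_i/d)\,x_i+(d_i/d)\,f(x_i,U).
\]
If $x_i\ge\theta$, then $f(x_i,U)=(1-d)x_i\le U$. If $x_i<\theta$, then \eqref{eq:safe} and $d(1-\alpha)R\le d\sigma\le1$ give $f(x_i,U)\le f(x_i,\theta)+(U-\theta)\le U$. This proves invariance.

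For $x>0$ we have $\phi(x)<1$, so $D(x)>0$ and $g(x)>0$. The identities \eqref{eq:fg} follow by expansion. The first of them, with $y=\theta$, gives $g(x)\le\theta$.
\end{proof}

Our first theorem identifies the worst network of each class.

\begin{theorem}\label{th1}
Consider system \eqref{eq:G} under Assumptions~\ref{a1}--\ref{a3}. For each $\Delta T>0$ and each class $\mathcal N(\gamma,R,\alpha)$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every network in the class is safe and convergent on $[0,1]^n$.
\item The reference network is safe and convergent on $[0,1]^2$.
\item $\Delta T\gamma<1$, $\Delta T\gamma\sigma\le1$, and $g$ has no two-cycle in $(0,\theta]$.
\end{enumerate}
\end{theorem}

Thus a policy that works for two identical agents also works for every size, topology and choice of rates allowed by the three bounds.

For the linear policy, the test on $g$ can be carried out completely. Put $Q=\sqrt{(c-1)^2R^2+4cR}$ and $\kappa=\min\{c,1/c\}$, with $\kappa=0$ when $c=0$. Solving the equation for $\xb$, and substituting $x=\theta w$ in \eqref{eq:sigma}, we get
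\begin{equation}\label{eq:lin}
\xb=\frac{2(R-1)}{(1+c)R+Q},\qquad
\sigma=\max_{0\le w<1}\Big[R(1-\kappa w)(1-\alpha+\alpha w)-\frac{w}{1-w}\Big].
\end{equation}
The bracket is concave in $w$. Hence $\sigma=(1-\alpha)R$ whenever its slope at $w=0$, namely $R(\alpha-\kappa(1-\alpha))-1$, is nonpositive. Finally, let
\begin{equation}\label{eq:tau}
\tau=1-\alpha+\tfrac12\,\xb\,Q .
\end{equation}

\begin{theorem}\label{th2}
Let all agents use the linear policy with gain $c\ge0$. Every network in $\mathcal N(\gamma,R,\alpha)$ is safe and convergent on $[0,1]^n$ if and only if
\begin{equation}\label{eq:sharp}
\Delta T\gamma<1\qquad\text{and}\qquad \Delta T\gamma\,\max\{\sigma,\tau\}\le1 .
\end{equation}
If $\alpha\le1/2$, then $\tau\le\sigma$, so that $\tau$ can be omitted.
\end{theorem}

Each bound excludes a different failure of the reference network. If $\Delta T\gamma\ge1$, the state $\theta\one$ is sent to zero or to negative values. If $\Delta T\gamma\sigma>1$, the cap is exceeded. If $\Delta T\gamma\tau>1$, the endemic equilibrium is unstable. Global stability still holds at $\Delta T\gamma\tau=1$ when the other two bounds are met, although the linearization then has the eigenvalue $-1$.

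We first apply Theorem~\ref{th2} to the setting of \citet{W21}.

\begin{corollary}\label{c1}
Let $c=2$, $\beta_i=\beta$, $\gamma_i=\gamma$ and $R_0=\beta/\gamma>1$. All strongly connected networks with $\sum_ja_{ij}=1$ and $a_{ii}>1/2$ are safe and convergent on $[0,1]^n$ if and only if $\Delta T\gamma<1$ and $\Delta T\gamma\sigma_0\le1$, where
\[
\sigma_0=\max_{0\le w<1}\Big[\frac{R_0}{4}(2-w)(1+w)-\frac w{1-w}\Big].
\]
For $R_0\le4$ the second condition is $\Delta T\beta\le2$. For every $R_0>1$ it is implied by $\Delta T\beta\le16/9$.
\end{corollary}

\begin{proof}
These networks belong to $\mathcal N(\gamma,R_0,1/2)$, for which $\sigma=\sigma_0$. This gives sufficiency. For necessity, apply Theorem~\ref{th1} to the reference networks with $\alpha>1/2$, and let $\alpha\downarrow1/2$ in the right side of \eqref{eq:safe}. The last two claims follow from the slope criterion above and from $(2-w)(1+w)\le9/4$.
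\end{proof}

In this setting $\partial G_i/\partial x_i=1-\Delta T(\gamma+\beta/2)$ at the corner $\frac12\one$ of $\mathcal X$. This is negative on part of the admissible range, where $G$ is therefore not order preserving. The next corollary allows arbitrary weights.

\begin{corollary}\label{c2}
Let Assumption~\ref{a1} hold, let $\gamma_i=\gamma$ for all $i$, and let all agents use the linear policy with gain $c\ge0$. If $\Delta T\gamma<1$ and $\Delta T\beta_i\sum_ja_{ij}\le1$ for all $i$, then the system is safe and convergent on $[0,1]^n$. Neither constant $1$ can be increased.
\end{corollary}

\begin{proof}
The network lies in $\mathcal N(\gamma,1/d,0)$. For $\alpha=0$ we have $\sigma=R$, so \eqref{eq:sharp} holds. If $d\ge1$, the state $\theta\one$ is sent to $(1-d)\theta\one\le\zero$. If $d<1<dR$, the reference network with $\alpha=0$ is not safe.
\end{proof}

For $c=0$ and a common healing rate, Corollary~\ref{c2} replaces \eqref{eq:old} by the conditions of \citet{Pare}, with the first one strict. This can nearly double the sampling period. Section~\ref{s4} shows that the common healing rate cannot be dropped when $c=2$.

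Our last theorem lets each agent choose its own policy and cap. Let $\omega_i=\beta_i\sum_ja_{ij}\theta_j$.

\begin{theorem}\label{th3}
Consider system \eqref{eq:G} under Assumptions~\ref{a1} and \ref{a2}, and let each $\phi_i$ be Lipschitz with constant $L_i$. Suppose that, for all $i\in[n]$,
\begin{equation}\label{eq:local}
\Delta T\,(2\gamma_i+L_i\omega_i)\le2,\qquad \Delta T\,\omega_i\,\phi_i(x)\le\theta_i-x\ \text{ for }x\in[0,\theta_i].
\end{equation}
Then the system is safe and convergent on $\mathcal X$.
\end{theorem}

For linear policies with gains $c_i\ge1$, one can take $L_i=1+c_i$, and the second condition holds if $\Delta Tc_i\omega_i\le1$. No restriction such as $c_i\ge2$ arises. Without control, \eqref{eq:local} reads $\Delta T(\gamma_i+\frac12\beta_i\sum_ja_{ij})\le1$ and $\Delta T\beta_i\sum_ja_{ij}\le1$, which is weaker than \eqref{eq:old}.

\section{Numerical Examples}\label{s4}
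All examples use $c=2$. The values are computed directly from the formulas above.

\emph{Size of the admissible range.} \citet{W21} simulate their model with $\gamma=1$ and $\Delta T=0.01$. For $R_0=2$, Corollary~\ref{c1} allows exactly the periods $\Delta T<1$. For $R_0=5$, the inequality $w/(1-w)\ge w+w^2$ gives $2.5\le\sigma_0\le2.507$. The largest admissible period then lies between $0.398$ and $0.4$.

\emph{Instability below the cap.} Let $\gamma=1$, $R=9/2$ and $\alpha=3/4$. Then $\xb=1/3$, $Q=15/2$ and $\tau=3/2$, while the same inequality gives $\sigma<1.44$. The class is safe and convergent exactly when $\Delta T\le2/3$. For $2/3<\Delta T\le0.69$, all its networks are safe by Lemma~\ref{l1}, but the endemic equilibrium of the reference network is unstable. Thus $\tau$ is needed in \eqref{eq:sharp}.

\emph{Unequal healing rates.} Let $n=2$, $a_{12}=a_{21}=1$, $a_{11}=a_{22}=0$ and $\Delta T=\beta_1=\beta_2=1$. Choose
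\[
\gamma_1=\frac{0.49\,\phi(0.22)}{0.22}\approx0.973,\qquad
\gamma_2=\frac{0.22\,\phi(0.49)}{0.49}\approx0.0046,
\]
so that $(0.22,0.49)$ is an equilibrium. The inequalities of Corollary~\ref{c2} hold for each agent. The system is safe, since $G_i(\bx)\le x_i+(1-2x_i)/2$ on $\mathcal X$. However, the Jacobian $J$ at the equilibrium has $J_{11}=1-\gamma_1-2.12\cdot0.49<-1.01$ and $J_{12}J_{21}>0$. Its characteristic polynomial is negative at $J_{11}$, so it has a real eigenvalue below $-1$, and the equilibrium is unstable.

\section{Conclusion}\label{s5}
For a common distancing policy satisfying Assumption~\ref{a3}, we have reduced safety and global convergence on a class of SIS networks to a test on a scalar map. For linear policies we have solved this test exactly. The conditions are sharp for each class, although a particular network may tolerate a longer period. For agents with different policies, our condition is only sufficient, and we leave the exact threshold open.

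\section*{Appendix}
We begin with two lemmas. The first is standard. The second shows that a failure of convergence forces two scalar inequalities.

\begin{lemma}\label{l2}
Let $G$ map a nonempty compact set $K\subset\mathbb R^n$ continuously into itself, and let $\Omega=\bigcap_{k\ge0}G^k(K)$. Then $\Omega$ is nonempty and compact, and $G(\Omega)=\Omega$. If $\Omega$ is a single point, this point is stable relative to $K$ and attracts $K$.
\end{lemma}

\begin{proof}
The sets $G^k(K)$ are nonempty, compact and nested. Hence $\Omega$ is nonempty and compact, and $G(\Omega)\subseteq\Omega$. For $\bx\in\Omega$, the sets $G^{-1}(\bx)\cap G^k(K)$ are also nonempty, compact and nested, so $\bx$ has a preimage in $\Omega$.

If $\Omega$ is a point, each of its neighborhoods contains $G^k(K)$ for all $k$ beyond some $k_0$. This gives attraction. Together with the continuity of the first $k_0$ iterates at the fixed point, it gives stability.
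\end{proof}

\begin{lemma}\label{l3}
Let Assumptions~\ref{a1} and \ref{a2} hold, let $d_i<1$ for all $i$, and let $\mathcal D\in\{\mathcal X,[0,1]^n\}$ be positively invariant. Suppose that the system is not convergent on $\mathcal D$. Then there is an equilibrium $\bx^*$ with $0<x_i^*<\theta_i$ for all $i$. Moreover, with
\[
\psi_i(r)=\frac{\phi_i(rx_i^*)}{\phi_i(x_i^*)},\qquad \pi_i=\frac{a_{ii}x_i^*}{[A\bx^*]_i},
\]
there are agents $i,j$ and numbers $0<\ell\le r_-<1<r_+\le u$ such that
\begin{align}
u&\le(1-d_i)r_-+d_i\psi_i(r_-)\big(\pi_ir_-+(1-\pi_i)u\big),\label{eq:up}\\
\ell&\ge(1-d_j)r_++d_j\psi_j(r_+)\big(\pi_jr_++(1-\pi_j)\ell\big).\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
The matrix $M$ is nonnegative and irreducible. By the Perron--Frobenius theorem \citep[Theorem~2.7]{Varga}, there is $\bv>\zero$ with $M\bv=\rho(M)\bv$.

\emph{Step 1: The case $\rho(M)\le1$ is excluded.}
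Apply Lemma~\ref{l2} with $K=\mathcal D$. Let $t$ be the largest value of $x_i/v_i$ over $\bx\in\Omega$ and $i\in[n]$, and suppose that $t>0$. Since $G(\Omega)=\Omega$, there are $\bx\in\Omega$ and $i$ with
\[
tv_i=G_i(\bx)\le(1-d_i)x_i+\phi_i(x_i)\,t\,\Delta T\beta_i[A\bv]_i .
\]
Either $x_i=0<tv_i$ or $\phi_i(x_i)<1$. In both cases the right side is strictly less than $t[M\bv]_i\le tv_i$, a contradiction. Hence $\Omega=\{\zero\}$ and the system is convergent, contrary to the hypothesis. From now on $\rho(M)>1$.

\emph{Step 2: Existence of an endemic equilibrium.}
The function $\chi_i(x)=x/\phi_i(x)$ is an increasing homeomorphism from $[0,\theta_i)$ onto $[0,\infty)$. Therefore $T_i(\bx)=\chi_i^{-1}(\beta_i[A\bx]_i/\gamma_i)$ defines a continuous, order preserving map from $\mathcal X$ into $\prod_i[0,\theta_i)$. Since $\rho(M)>1$, we have $\beta_i[A\bv]_i>\gamma_iv_i$ for all $i$. As $\phi_i(0)=1$, it follows that $T(\varepsilon\bv)\ge\varepsilon\bv$ for small $\varepsilon>0$. The iterates of $\varepsilon\bv$ then increase to a fixed point $\bx^*$ of $T$. It satisfies $0<x_i^*<\theta_i$ and
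\begin{equation}\label{eq:eq}
\beta_i\phi_i(x_i^*)[A\bx^*]_i=\gamma_ix_i^*,
\end{equation}
so it is an equilibrium of $G$.

\emph{Step 3: Invariant neighborhoods.}
Write $r_i=x_i/x_i^*$. By \eqref{eq:eq},
\begin{equation}\label{eq:ratio}
\frac{G_i(\bx)}{x_i^*}=(1-d_i)r_i+d_i\psi_i(r_i)\sum_{m=1}^n\frac{a_{im}x_m^*}{[A\bx^*]_i}\,r_m .
\end{equation}
The sum is a convex combination in which $r_i$ has weight $\pi_i$. Also, $\psi_i(r)>1$ for $r<1$, $\psi_i(1)=1$, and $\psi_i(r)<1$ for $r>1$.

For $0<\delta\le1-\max_id_i$, let $K_\delta=\{\bx\in\mathcal D:\bx\ge\delta\bx^*\}$. This is a compact neighborhood of $\bx^*$, and it is positively invariant. Indeed, if $r_i\ge1$, then \eqref{eq:ratio} is at least $1-d_i\ge\delta$. If $r_i<1$, it is at least $(1-d_i)\delta+d_i\delta$.

Every trajectory starting in $\mathcal D\setminus\{\zero\}$ enters some $K_\delta$. A positive entry stays positive because $d_i<1$. A zero entry with a positive in-neighbor becomes positive because $\phi_i(0)=1$. By strong connectivity, all entries are positive after $n-1$ steps.

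\emph{Step 4: Extreme ratios.}
If $\bigcap_kG^k(K_\delta)=\{\bx^*\}$ for every $\delta$, then Lemma~\ref{l2} and Step 3 show that $\bx^*$ is stable and attracts $\mathcal D\setminus\{\zero\}$. It is then the only endemic equilibrium, and the system is convergent. So there is a $\delta$ for which $\Omega=\bigcap_kG^k(K_\delta)$ contains a point other than $\bx^*$.

Let $\ell$ and $u$ be the smallest and largest values of $x_m/x_m^*$ over $\bx\in\Omega$ and $m\in[n]$. Then $\delta\le\ell\le1\le u$ and $\ell<u$. Both values are attained at images of points of $\Omega$. Hence \eqref{eq:ratio} yields \eqref{eq:up} and \eqref{eq:low} for some $i,j$ and some $r_-,r_+\in[\ell,u]$.

Suppose that $u>1$. If $r_-\ge1$, the right side of \eqref{eq:up} is at most $(1-d_i)r_-+d_i\psi_i(r_-)u$. This is less than $u$, because either $r_-=1<u$ or $\psi_i(r_-)<1$. Hence $r_-<1$, and so $\ell<1$.

Suppose that $\ell<1$. If $r_+\le1$, the right side of \eqref{eq:low} is at least $(1-d_j)r_++d_j\psi_j(r_+)\ell$. This exceeds $\ell$, because either $r_+=1>\ell$ or $\psi_j(r_+)>1$. Hence $r_+>1$, and so $u>1$.

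Since $\ell<u$, at least one of the two suppositions holds. Each implies the other, so $r_-<1<r_+$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th1}}:
The reference network belongs to the class, so (i) implies (ii).

Assume (ii). The matrix $M$ of the reference network has the eigenvalue $1+d(R-1)$, so $\rho(M)>1$. Since $G(\theta\one)=(1-d)\theta\one$, safety gives $d\le1$ and convergence excludes $d=1$. Safety at the states $(x,\theta)$ gives $d\sigma\le1$ by \eqref{eq:safe}. If $p,q$ were a two-cycle of $g$, then \eqref{eq:fg} would give $f(p,q)=q$ and $f(q,p)=p$. The reference network would alternate between $(p,q)$ and $(q,p)$, contradicting convergence. Thus (iii) holds.

Now assume (iii), and take any network in the class. By Lemma~\ref{l1}, it is safe and $[0,1]^n$ is positively invariant. Suppose that it is not convergent on $[0,1]^n$, and take the objects given by Lemma~\ref{l3}. We construct a two-cycle of $g$.

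\emph{Step 1: Comparison with the reference network.}
At an index $m$ where $x_m^*$ is largest, \eqref{eq:eq} and Definition~\ref{def2} give $R\phi(x_m^*)\ge1$. Therefore $\bx^*\le\xb\one$. Using \eqref{eq:eq} again, for every $m$,
\begin{equation}\label{eq:pi}
\pi_m=\frac{\beta_ma_{mm}}{\gamma_m}\,\phi(x_m^*)\ge\alpha R\phi(\xb)=\alpha .
\end{equation}
By Assumption~\ref{a3}, the ratio $\phi(rx)/\phi(x)$ is nondecreasing in $x$ when $0<r<1$. When $r>1$, it is nonincreasing in $x$ as long as $rx<\theta$. Since $x_m^*\le\xb$ and $\phi(\xb)=1/R$, we obtain
\begin{equation}\label{eq:psi}
\psi_m(r)\le R\phi(r\xb)\ \ (0<r<1),\qquad \psi_m(r)\ge R\phi(r\xb)\ \ (1<r\le\theta/\xb).
\end{equation}
At the endpoint $r\xb=\theta$ the second inequality is trivial.

Put $p=r_-\xb$ and $q=r_+\xb$. From \eqref{eq:up}, \eqref{eq:pi} and \eqref{eq:psi},
\[
u\le r_-+d_i\big[R\phi(p)\big(\alpha r_-+(1-\alpha)u\big)-r_-\big].
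\]
The bracket is positive because $u>r_-$, so we may replace $d_i$ by $d$. Multiplying by $\xb$ gives $f(p,u\xb)\ge u\xb$. By \eqref{eq:fg}, $g(p)\ge u\xb\ge q$. In particular $q\le\theta$, so \eqref{eq:psi} applies at $r_+$. From \eqref{eq:low},
\[
\ell\ge r_++d_j\big[R\phi(q)\big(\alpha r_++(1-\alpha)\ell\big)-r_+\big].
\]
This bracket is negative because $\ell<r_+$, so we may replace $d_j$ by $d$. Hence $f(q,\ell\xb)\le\ell\xb$, and so $g(q)\le\ell\xb\le p$. We have shown that
\begin{equation}\label{eq:cross}
0<p<\xb<q\le\theta,\qquad g(p)\ge q,\qquad g(q)\le p .
\end{equation}

\emph{Step 2: A two-cycle.}
By \eqref{eq:fg}, $\xb$ is the only fixed point of $g$, and $g(x)>x$ for $0<x<\xb$. By \eqref{eq:cross} and continuity, there is $p'\in[p,\xb)$ with $g(p')=q$. Then $g(g(p'))\le p\le p'$.

On the other hand, $g(g(x))>x$ for all $0<x\le(1-d)\xb$. If $g(x)\le\xb$, then $g(g(x))\ge g(x)>x$. If $g(x)>\xb$, then \eqref{eq:g} gives $g(g(x))\ge(1-d)g(x)>(1-d)\xb\ge x$.

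By the intermediate value theorem, $g\circ g$ has a fixed point in $(0,p']$. This point differs from $\xb$, so it lies on a two-cycle. This contradicts (iii) and proves (i).\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th2}}:
On $[0,\theta]$ we have $\phi(x)=(1-cx)(1-x)$, and $R\phi'(\xb)=-Q$. Put $E=\xb Q>0$ and $\eta=cR\xb^2/E\ge0$. Then
\begin{equation}\label{eq:quad}
R\phi\big(\xb(1+w)\big)=1-Ew(1-\eta w)\qquad\text{for }0\le\xb(1+w)\le\theta .
\end{equation}
Taking $w=-1$ gives
\begin{equation}\label{eq:R}
R-1=E(1+\eta).
\end{equation}
If $\alpha\le1/2$, it follows that $\tau\le1-\alpha+(R-1)/2\le(1-\alpha)R\le\sigma$. This is the last claim of the theorem.

\emph{Step 1: Necessity.}
The conditions $d<1$ and $d\sigma\le1$ are necessary by Theorem~\ref{th1}. The Jacobian of the reference network at its equilibrium $\xb\one$ has diagonal entries $1-d(1-\alpha)-dE$ and off-diagonal entries $d(1-\alpha)$. The vector $[1,-1]^T$ is an eigenvector with eigenvalue $1-2d\tau$. If $d\tau>1$, this eigenvalue is below $-1$, and the equilibrium is unstable.

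\emph{Step 2: The equations of a two-cycle.}
Assume \eqref{eq:sharp}. By Theorem~\ref{th1}, it suffices to exclude a two-cycle $p<q$ of $g$. By \eqref{eq:fg}, such a cycle has $p<\xb<q$. Write
\[
p=\xb(1-y),\qquad q=\xb(1+z),\qquad S=y+z,
\]
so that $0<y<1$ and $z>0$. Since $R\phi(q)<1$, \eqref{eq:quad} gives $1-\eta z>0$.

Let $\mu=d(1-\alpha)$. Then $\mu R\le d\sigma\le1$, so $\mu<1$. Define
\[
\lambda=\frac{dE}{1-\mu},\qquad \nu=\frac{\mu E}{1-\mu}=(1-\alpha)\lambda .
\]
The inequality $d\tau\le1$ is equivalent to the first bound below. By \eqref{eq:R}, the inequality $\mu R\le1$ is equivalent to the second:
\begin{equation}\label{eq:bounds}
\lambda\le2,\qquad \nu\le\frac1{1+\eta}.
\end{equation}
For $x\ne\xb$, the second identity in \eqref{eq:fg} can be written as
\[
\frac{1-\mu}{R\phi(x)-1}=\mu+\frac{dx}{g(x)-x}.
\]
We evaluate it at $x=p$ and $x=q$, using \eqref{eq:quad} and $q-p=\xb S$. This gives
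\begin{align}
\frac1{y(1+\eta y)}&=\frac{\lambda(1-y)}{S}+\nu,\label{eq:y}\\
\frac1{z(1-\eta z)}&=\frac{\lambda(1+z)}{S}-\nu .\label{eq:z}
\end{align}

\emph{Step 3: Two bounds on $z-y$.}
From \eqref{eq:y} and \eqref{eq:bounds},
\[
\frac{2(1-y)}S\ge\frac1{y(1+\eta y)}-\frac1{1+\eta}
=\frac{(1-y)(1+\eta+\eta y)}{y(1+\eta y)(1+\eta)} .
\]
Cancel $1-y$ and solve for $S$. Since $(1+\eta y)(1+\eta)=1+\eta+\eta y+\eta^2y$, we obtain
\begin{equation}\label{eq:A}
z-y=S-2y\le\frac{2\eta^2y^2}{1+\eta+\eta y}.
\end{equation}
Next, add \eqref{eq:y} and \eqref{eq:z}. The sum of the left sides is
\[
\frac1y+\frac1z+\frac{\eta^2y}{1+\eta y}+\frac{\eta^2z}{1-\eta z}\ \ge\ \frac4S+\frac{\eta^2S}{1+\eta y}.
\]
The sum of the right sides is $\lambda(2+z-y)/S\le(4+2(z-y))/S$. Therefore $z-y\ge\eta^2S^2/(2(1+\eta y))$. In particular $z\ge y$, so $S\ge2y$ and
\begin{equation}\label{eq:B}
z-y\ge\frac{2\eta^2y^2}{1+\eta y}.
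\end{equation}
If $c>0$, then $\eta>0$, and \eqref{eq:A} contradicts \eqref{eq:B}.

If $c=0$, then $\eta=0$, and the two bounds give $z=y$. Adding and subtracting \eqref{eq:y} and \eqref{eq:z} then yields $\lambda=2$ and $\nu=1$. Hence $\alpha=1/2$ and, by \eqref{eq:R}, $\mu R=1$, so that $dR=2$. Now $\theta=1$ and $f(x,1)=1+x(1-d-x)$. This exceeds $1$ for $0<x<1-d$, contradicting \eqref{eq:safe}. So $g$ has no two-cycle in either case.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{th3}}:
Since $L_i\omega_i>0$, the first condition in \eqref{eq:local} gives $d_i<1$. For $\bx\in\mathcal X$, the second gives $0\le G_i(\bx)\le x_i+\Delta T\omega_i\phi_i(x_i)\le\theta_i$. Hence the system is safe.

Suppose that it is not convergent on $\mathcal X$, and apply Lemma~\ref{l3}. We have $\beta_m[A\bx^*]_m<\omega_m$ for every agent $m$. By the Lipschitz bound, \eqref{eq:eq} and \eqref{eq:local}, for $r\neq1$,
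\[
d_m|\psi_m(r)-1|\le\frac{d_mL_mx_m^*}{\phi_m(x_m^*)}\,|r-1|
=\Delta TL_m\beta_m[A\bx^*]_m\,|r-1|<2(1-d_m)|r-1| .
\]
Inequality \eqref{eq:up} implies $u\le(1-d_i)r_-+d_i\psi_i(r_-)u$. Therefore
\[
(1-d_i)(u-r_-)\le d_i\big(\psi_i(r_-)-1\big)u<2(1-d_i)(1-r_-)u .
\]
It follows that $2r_-u<u+r_-$, and so $1/\ell+1/u\ge1/r_-+1/u>2$. In the same way, \eqref{eq:low} implies
\[
(1-d_j)(r_+-\ell)\le d_j\big(1-\psi_j(r_+)\big)\ell<2(1-d_j)(r_+-1)\ell .
\]
It follows that $r_++\ell<2r_+\ell$, and so $1/\ell+1/u\le1/\ell+1/r_+<2$. The two conclusions contradict each other, and the system is convergent on $\mathcal X$.\hfill$\Box$

\end{document}
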